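\documentclass[aps,pra,onecolumn,notitlepage,nofootinbib,11pt]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{The Quadratic Cost of Classical Shadows at All Length Scales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine, up to logarithmic factors, the sample complexity of classical shadow tomography when the observable is arbitrary and its support is an interval disclosed only after the measurement. For observables with $\|O\|_\infty\le1$ and $\Tr O^2\le B$ on intervals of at most $k$ qudits of dimension $d$, the optimal nonadaptive single-copy cost at accuracy $\epsilon$ is $\tilde\Theta(B(1+\Delta)^2/\epsilon^2)$, where $\Delta=k-\log_dB$. One measurement with no tunable parameter attains this for all $k$ and $B$. For $B=d^k$, which includes all Pauli strings, the overhead relative to a known support is polylogarithmic. For subsystem fidelities it is $k^2$, even with adaptive measurements, so no scheme does substantially better than guessing the interval. The same exponent holds for boxes of volume $k$ in any dimension. The lower bound rests on a monogamy inequality that holds for arbitrarily entangled measurements. It implies that a holographic scheme whose guarantee extends from Pauli strings to all observables must have effective central charge at least $2/\ln d$.
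\end{abstract}

\maketitle

\section{Introduction}

Classical shadows \cite{HKP}, which grew out of shadow tomography \cite{Aaronson}, let an experimenter measure a quantum system first and decide later what to compute from the data. The problem is well understood when the subsystem of interest is fixed in advance. A random basis measurement on that subsystem estimates any observable $O$ with variance of order $\Tr O^2$, and this is optimal in the worst case \cite{HKP}. The same bound covers Pauli strings on $k$ qudits, for which $\Tr O^2=d^k$, and fidelities with pure states, for which $\Tr O^2=1$.

In a many-body experiment the position and size of the subsystem are often among the things to be decided later. For Pauli strings this has led to schemes based on shallow circuits \cite{Akhtar23,Bertoni,ILRK}, shifted blocks \cite{Ippoliti24} and monitored circuits \cite{IK,Akhtar24}, each with a parameter to tune. Zhang, Feng, Ippoliti and You \cite{ZFIY} proposed to remove the tuning by using tree circuits and holographic tensor networks. In a large-$d$ analysis of the latter they found the cost $d^kk^{c_{\rm eff}\ln d}$ for a contiguous Pauli string of length $k$, where the effective central charge $c_{\rm eff}$ decreases as the bulk becomes more negatively curved. Their work raises a general question. How close can one measurement come, on every interval at once, to a measurement designed for that interval? In particular, is a polynomial overhead unavoidable?

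Earlier results do not answer this beyond Pauli strings. Logarithmic-depth circuits reproduce the $\Tr O^2$ guarantee on one fixed region \cite{SHH}. Measurements on a fixed partition of qubits into $m$ blocks lose a factor of order $3^m$ in the worst case \cite{ChoKim}. Exact optima are known within a circuit class for Pauli strings filling a fixed region \cite{Nie}. There are also variational formulas for the optimal cost of a set of Pauli operators \cite{CGY}, and of a general set of observables at very high precision \cite{CGZ}. As far as we know, the bounds for fidelities on an unspecified interval were $\Omega(1/\epsilon^2)$ from below and $\tilde O(k^2/\epsilon^2)$ from above, the latter by guessing the two endpoints.

In this work we close this gap for the whole range of observables between fidelities and Pauli strings. Consider observables with $\|O\|_\infty\le1$ and $\Tr O^2\le B$ on intervals of at most $k$ sites. We prove that the optimal number of nonadaptive single-copy measurements is
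\begin{equation}
N=\tilde\Theta\!\left(\frac{B\,(1+\Delta)^2}{\epsilon^2}\right),\qquad \Delta=k-\log_dB,
\label{eq:main}
\end{equation}
where the tilde hides powers of $\log k$. The quantity $\Delta$ measures how far the observable is from having a flat spectrum of full rank. It is $0$ for Pauli strings and about $k$ for fidelities.

The main contribution is the lower bound. It makes no assumption on the circuit or the estimator, and for fidelities it also covers adaptive protocols. Its source is the complementarity between which-path information and interference \cite{Englert}. A measurement that is sensitive to many overlapping regions can tell product states on those regions apart, and it then cannot see the coherence between them. We turn this observation into a monogamy inequality valid for every pure state.

The paper is organized as follows. Section~\ref{sec:review} defines the task. Section~\ref{sec:block} gives the measurement that attains Eq.~\eqref{eq:main}. Section~\ref{sec:lower} treats arbitrary measurements, derives the lower bounds and applies them to hierarchical circuits. Section~\ref{sec:conclusion} concludes. The longer derivations are in the appendices.

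\section{Review of the estimation task}\label{sec:review}

We fix the local dimension $d\ge2$. The letters $c,C$ denote positive constants that may change from line to line. They depend only on $d$ and, where these appear, on the number of rays $r$ or the lattice dimension $D$. We write $\|\cdot\|_t$ for Schatten norms.

A \emph{query} is a pair $(A,O)$, where $A$ is a region and $O$ is a Hermitian operator on $A$. The trace in $\Tr O^2$ is taken over $A$. In a \emph{fidelity query}, $O$ is a rank-one projector. For $2\le B\le d^k$, let $\cQ(k,B)$ be the set of queries on a chain in which $A$ is an interval of at most $k$ sites, $\|O\|_\infty\le1$ and $\Tr O^2\le B$.

A \emph{protocol} measures $N$ copies of an unknown state $\rho$, one at a time, each with an arbitrary POVM on the whole system. This includes ancillas, mid-circuit measurements and feedback within a copy. The protocol is \emph{nonadaptive} if the POVMs depend only on a random seed, and \emph{adaptive} if they may also depend on outcomes from earlier copies. The query is revealed after the last measurement. The protocol is \emph{$\epsilon$-accurate} on a set of queries if, for every $\rho$ and every query in the set, it returns $\Tr\rho O$ within $\epsilon$ with probability at least $2/3$.

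Suppose each query has an unbiased single-shot estimator $\hat o$ with $\E\,\hat o^2\le v$ on all states. For the standard estimator, the best such $v$ is the squared shadow norm. Then $O(v/\epsilon^2)$ copies give an $\epsilon$-accurate protocol. A median of means answers many queries from the same data, with an extra factor logarithmic in their number \cite{HKP}.

\section{Random Block Circuit}\label{sec:block}

\subsection{Construction}

Each copy is measured in three steps.
\begin{enumerate}
\item Draw a scale $b=2^j$, $j\ge0$, with probability $1/[(j+1)(j+2)]$.
\item Mark each bond, and each end of the chain, independently with probability $1/(4b)$. A mark becomes a \emph{cut} if no other mark lies at distance less than $b$.
\item The cuts divide the chain into blocks. Measure each block in an independent Haar-random basis.
\end{enumerate}
Only third moments are used below, so for qubits the bases may be random Clifford bases \cite{Zhu}. This is a block shadow \cite{Ippoliti24,ChoKim} with a random partition at a random scale.

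Let $A$ be an interval with $|A|\ge b$. Let $\Omega_{A,b}$ be the event that the scale is $b=2^j$ and both ends of $A$ are cuts. Then
\begin{equation}
\Pr\Omega_{A,b}\ge\frac{(1-1/4b)^{4b}}{(j+1)(j+2)(4b)^2}\ge\frac1{64b^2(j+1)(j+2)}.
\label{eq:hit}
\end{equation}
On this event $A$ is a union of blocks, each of length at least $b$. If block $v$ has dimension $q_v$ and outcome $\psi_v$, put
\begin{equation}
\hat o_A=\Tr\Big[O\bigotimes_{v\subseteq A}\big((q_v+1)\ket{\psi_v}\bra{\psi_v}-I\big)\Big],\qquad
\hat o=\frac{\mathbf 1_{\Omega_{A,b}}}{\Pr\Omega_{A,b}}\,\hat o_A .
\end{equation}
For each partition $\hat o_A$ is unbiased, so $\hat o$ is unbiased. The value of $b$ used in the estimator is chosen after the query is known.

\subsection{Sample complexity}

Appendix~\ref{app:block} proves that, for every state and every partition of $A$ into blocks of length at least $b$,
\begin{equation}
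\E\,\hat o_A^2\le\Tr O^2+d^{|A|}\|O\|_\infty^2\big(e^{4|A|d^{-b/2}}-1\big),
\label{eq:blockvar}
\end{equation}
and that $\E\,\hat o_A^2\le\Tr O^2+3\|O\|_\infty^2$ if $A$ is a single block.

\begin{theorem}\label{thm:upper}
For all $k$ and $B$, the random block circuit gives every query in $\cQ(k,B)$ an unbiased estimator satisfying, on every state,
\begin{equation}
\E\,\hat o^2\le CBx^2\log^2x,\qquad x=\Delta+\log(8k).
\end{equation}
\end{theorem}

\begin{proof}
Let $b_0$ be the least power of two with $b_0\ge2\Delta+2\log_d(8k)$. If $|A|\ge b_0$, take $b=b_0$. The exponent in Eq.~\eqref{eq:blockvar} is then at most $d^{-\Delta}/2$, so $\E\,\hat o_A^2\le B+d^{k-\Delta}=2B$. If $|A|<b_0$, take the power of two $b$ with $b\le|A|<2b$. On $\Omega_{A,b}$ the interval is then a single block, and $\E\,\hat o_A^2\le B+3\le 3B$. In both cases $b\le Cx$, and Eq.~\eqref{eq:hit} finishes the proof.
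\end{proof}

\section{Arbitrary Measurements}\label{sec:lower}

We now show that no entanglement structure improves on Theorem~\ref{thm:upper} by more than logarithmic factors. The argument uses little about intervals, so we present it for a wider class of regions.

\subsection{Ray families}

Divide the system into a flag qudit, a core $\cC$ of dimension $\beta\ge1$, a set $\Lambda$ of $n$ blocks, and a remainder $\cE$. These blocks belong to the analysis, and the measurement need not respect them. Their dimensions are assumed to satisfy
\begin{equation}
\max(n,2)\le q_0\le q_v\le q\qquad(v\in\Lambda).
\end{equation}
A subset $A\subseteq\Lambda$ stands for the region made of the flag, the core and the blocks in $A$. We put $q_A=\prod_{v\in A}q_v$.

A family $\cF$ of subsets of $\Lambda$ is an \emph{$r$-ray family} if there are disjoint ordered lists $R_1,\dots,R_r$ of blocks, called rays, with two properties:
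\begin{enumerate}
\item Each $A\in\cF$ meets each $R_t$ in a nonempty initial segment, of length $i_t(A)$.
\item The vector $\bi(A)=(i_1(A),\dots,i_r(A))$ determines $A$ within $\cF$.
\end{enumerate}
The last block of $A$ on a ray is called a \emph{tip}. There is no condition on the blocks outside the rays. Note that $|\cF|\le q^r$. Intervals around a common core form a $2$-ray family.

\subsection{Coherence learning rate}

Fix $A\in\cF$. Let $u=\bigotimes_{v\in A}u_v$ and $u'=\bigotimes_{v\in A}u_v'$ be products of independent Haar-random unit vectors, and let $W$ be a Haar-random unitary on $\cC$. With $\cD$ the dimension of the whole system, define
\begin{equation}
O=\ket{0,u}\bra{1,u'}\otimes W+\text{h.c.},\qquad
\rho_\theta=\frac1{2\cD}\Big[I+\frac{d\,q_A}2\,(O^2+\theta O)\Big],
\label{eq:test}
\end{equation}
where $0,1$ are states of the flag and $0\le\theta\le1$. The operator $O^2$ is a projector of rank $2\beta$ on the region. Hence $\rho_\theta$ is a state, $\|O\|_\infty=1$, $\Tr O^2=2\beta$ and $\Tr\rho_\theta O=\theta/2$. The state $\rho_0$ does not depend on $W$. When $\beta=1$, the operator $(O^2+O)/2$ projects onto a cat state, and its expectation is a constant plus $\theta/4$.

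Every POVM is a classical post-processing of one of the form $\cD\ket\psi\bra\psi\,d\mu(\psi)$, where $\mu$ is a probability measure on unit vectors. We may therefore assume this form. Put $\psi^0=\langle0|\psi\rangle$ and $\psi^1=\langle1|\psi\rangle$, and
\begin{equation}
a=\sqrt{q_A}\,\langle u|\psi^0\rangle,\qquad a'=\sqrt{q_A}\,\langle u'|\psi^1\rangle .
\end{equation}
These are vectors on the core and the outside of the region. The outcome density with respect to $\mu$ is
\begin{equation}
\frac12+\frac d4\big(\|a\|^2+\|a'\|^2\big)+\frac{\theta d}2\operatorname{Re}\bra aW\ket{a'} .
\end{equation}
Let $a_{\rm out}=\Tr_\cC\ket a\bra a$, and similarly for $a'$. Then $\E_W|\bra aW\ket{a'}|^2=\Tr(a_{\rm out}a'_{\rm out})/\beta$. The Fisher information $\mathcal I$ about $\theta$ at $\theta=0$ therefore obeys
\begin{equation}
\E_W\,\mathcal I\le\frac{d^2}{2\beta}\,G_A(\mu;u,u'),\qquad
G_A=\int\Phi\,d\mu,\qquad
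\Phi=\frac{\Tr(a_{\rm out}a'_{\rm out})}{1+\|a\|^2+\|a'\|^2}.
\label{eq:fisher}
\end{equation}
We call
\begin{equation}
J_A(\psi^0,\psi^1)=\E_{u,u'}\,\Phi
\end{equation}
the \emph{coherence learning rate} of the snapshot on $A$.

If the denominator of $\Phi$ were dropped, $J_A(\psi^0,\psi^0)$ would be the purity of $\psi^0$ across the boundary of the region. This is the entanglement feature that governs the Pauli learning rates of Ref.~\cite{ZFIY}. The denominator accounts for which-path information. It is large on outcomes that point strongly to $u$ or to $u'$.

\subsection{Monogamy inequality}

Purities can be large on all regions at once, as they are for a product state. Coherence learning rates cannot.

\begin{theorem}\label{thm:monogamy}
For every $r$-ray family $\cF$ and all vectors $\psi^0,\psi^1$ of norm at most one,
\begin{equation}
\sum_{A\in\cF}J_A(\psi^0,\psi^1)\le C\log^{7r}q .
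\end{equation}
The constant depends only on $r$.
\end{theorem}

The proof has two parts. In Appendix~\ref{app:gauss} we contract the snapshot with random vectors, one block at a time. A cut of appreciable purity forces the resulting amplitude to fluctuate, and a martingale inequality bounds the sum of the purities by a moment of the amplitude. This moment is useful only on a region where the amplitude is not too large. For crossing regions, control on each one does not by itself give control on their union. Appendix~\ref{app:monogamy} resolves this by showing that a region which contributes to the sum is controlled even after conditioning on everything outside it. That stronger property passes to unions.

\begin{theorem}\label{thm:ray}
Let $\epsilon\le1/20$ and let $\cF$ be an $r$-ray family. A nonadaptive protocol that is $\epsilon$-accurate on all queries \eqref{eq:test} with $A\in\cF$ uses
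\begin{equation}
N\ge\frac{c\,\beta\,|\cF|}{\epsilon^2\log^{7r}q}
\label{eq:raybound}
\end{equation}
copies. The same holds for adaptive protocols if $q_0\ge N^3k^2|\cF|^2$, where the blocks contain at most $k$ qudits in total. For $\beta=1$, accuracy on the fidelity queries $(O^2+O)/2$ suffices for these conclusions.
\end{theorem}

\begin{proof}
Take $\theta=10\epsilon\le1/2$. For either type of query, the correct answers on $\rho_0$ and $\rho_\theta$ differ by more than $2\epsilon$. For every $A,u,u',W$, the two distributions of the measurement record thus have total variation distance at least $1/3$. By Pinsker's inequality their relative entropy is at least $2/9$.

Since $\rho_\theta\ge\rho_0/2$, the outcome densities $P_0,P_\theta$ of one measurement satisfy
\[
D(P_0\|P_\theta)\le\int\frac{(P_0-P_\theta)^2}{P_\theta}\,d\mu\le2\theta^2\mathcal I .
\]
Apply the chain rule, average over $u,u',W$, and use Eq.~\eqref{eq:fisher}. This gives
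\begin{equation}
\frac29\le\frac{100d^2\epsilon^2}\beta\sum_{t=1}^N\E\,G_A(\mu_t;u,u'),
\label{eq:chain}
\end{equation}
where $\mu_t$ is the $t$th POVM when the protocol is run on $\rho_0$. This run is independent of $W$.

For a nonadaptive protocol, $\mu_t$ is also independent of $A,u,u'$. Theorem~\ref{thm:monogamy} then gives
\begin{equation}
\sum_{A\in\cF}\E\,G_A(\mu_t;u,u')\le C\log^{7r}q .
\label{eq:step}
\end{equation}
Appendix~\ref{app:adaptive} proves Eq.~\eqref{eq:step} for adaptive protocols under the stated condition. Summing Eq.~\eqref{eq:chain} over $A$ completes the proof.
\end{proof}

Choosing $A\in\cF$ uniformly and measuring it in a Haar-random basis costs $O(\beta|\cF|/\epsilon^2)$ copies. On a ray family, guessing is therefore optimal up to the logarithmic factor.

\subsection{Results and interpretation}

\begin{theorem}\label{thm:interval}
Consider a chain of at least $k$ sites and a protocol that is $\epsilon$-accurate on $\cQ(k,B)$, with $\epsilon\le1/20$.
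\begin{enumerate}
\item[(a)] If it is nonadaptive and $\Delta\ge C$, then $N\ge cB\Delta^2/(\epsilon^2\log^{16}\Delta)$.
\item[(b)] If it is adaptive and $\Delta\ge C\log(kB/\epsilon)$, then $N\ge cB\Delta^2/(\epsilon^2\log^{16}(kB/\epsilon))$.
\end{enumerate}
For $B=2$, both bounds hold even if only fidelity queries are asked.
\end{theorem}

\begin{proof}
Let the core consist of $m=\lfloor\log_d(B/2)\rfloor$ consecutive sites next to the flag, so that $B/(2d)\le\beta\le B/2$. On each side place a ray of $K=\lfloor(\Delta-1)/(2b)\rfloor$ consecutive blocks of $b$ sites. This uses at most $k$ sites and gives a $2$-ray family of $K^2$ intervals, with $q_0=q=d^b$. Its queries lie in $\cQ(k,B)$.

For (a), take $b=\lceil\log_d\Delta\rceil$, which ensures $q_0\ge2K$. For (b), we may assume $N\le Bk^2/\epsilon^2$. Then some $b$ of order $\log(kB/\epsilon)$ ensures $q_0\ge N^3k^2|\cF|^2$. In both cases $K\ge c\Delta/b$, and Eq.~\eqref{eq:raybound} gives $N\ge cB\Delta^2/(\epsilon^2b^{16})$.
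\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:interval}(a) prove Eq.~\eqref{eq:main} for large $k$. Bounded values of $\Delta$ are covered by lowering $B$ by a constant factor.

The exponent $2$ counts the endpoints of an interval. A box in $D$ dimensions has $2D$ faces, each with about $k^{1/D}$ possible positions. The cost in terms of volume is therefore the same in every dimension.

\begin{theorem}\label{thm:box}
Consider fidelity queries on all boxes in a $D$-dimensional cube of $k$ sites. Let $\epsilon\le1/20$ and $k\ge C\log(k/\epsilon)$. The least number of copies for an $\epsilon$-accurate protocol, adaptive or not, satisfies
\begin{equation}
\frac{c\,k^2}{\epsilon^2\log^{14D+2}(k/\epsilon)}\le N\le\frac{Ck^2\log^{2D}k}{\epsilon^2}.
\end{equation}
\end{theorem}

\begin{proof}
For the upper bound, draw the scale and the cuts of Sec.~\ref{sec:block} independently along each axis, and measure each resulting cell in a Haar-random basis. By Eq.~\eqref{eq:hit}, a given box is a single cell with probability at least $c/(k^2\log^{2D}k)$.

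For the lower bound, assume $N\le k^2/\epsilon^2$. Tile the largest possible cube of side $(2K+1)b$ by cells of side $b$, with $b^D$ a large enough multiple of $\log(k/\epsilon)$. One site of the central cell is the flag. The rest of that cell is a block, and so is every other cell. The $2D$ coordinate half-axes of cells are the rays. The boxes of cells that extend beyond the central cell in all directions form a $2D$-ray family of size $K^{2D}\ge ck^2/\log^2(k/\epsilon)$. Apply Theorem~\ref{thm:ray} with $\beta=1$.
\end{proof}

\subsection{Effective central charge}

The Pauli result of Ref.~\cite{ZFIY} can be written as a squared shadow norm $k^{\alpha}\Tr O^2$, with $\alpha=c_{\rm eff}\ln d$. Suppose some measurement has squared shadow norm at most a constant times $k^\alpha\Tr O^2$ for \emph{all} observables on intervals of at most $k$ sites. It then answers fidelity queries at constant accuracy with $O(k^\alpha)$ copies, and Theorem~\ref{thm:interval} forces $\alpha\ge2$. For a holographic scheme with such a guarantee, this reads
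\begin{equation}
c_{\rm eff}\ge\frac2{\ln d}.
\end{equation}
The bound holds for any tiling, any curvature and any choice of tensors. It does not restrict schemes meant only for Pauli strings, for which Theorem~\ref{thm:upper} removes the power of $k$ altogether.

The tree circuit of Ref.~\cite{ZFIY} shows how different the two tasks can be. Its first layer applies a Haar-random gate to each pair of sites and measures one site of the pair. Let $A$ consist of $k/2$ such pairs. Take $O=\ket{0\cdots0}\bra{1\cdots1}+\text{h.c.}$ and the states $(O^2+\theta O)/2$ on $A$, with the rest maximally mixed. Let $P,P'$ be the outcome distributions of $\ket{0\cdots0}$ and $\ket{1\cdots1}$. By Cauchy--Schwarz, the Fisher information at $\theta=0$ is at most
\[
\int\frac{2PP'}{P+P'}\le\int\sqrt{PP'} .
\]
The last overlap can only grow if we keep just the first-layer gates and outcomes in $A$. These are independent between pairs, so the overlap is at most $\gamma^{k/2}$ for some $\gamma=\gamma(d)<1$. By the Cram\'er--Rao bound, every unbiased estimator of $O$ has worst-case variance at least $\gamma^{-k/2}$, although $\Tr O^2=2$.

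\section{Conclusion}\label{sec:conclusion}

We have found the cost of postponing the choice of an interval in classical shadow tomography. Up to logarithmic factors it multiplies the number of samples by
\begin{equation}
\Big(1+\log_d\frac{d^k}{B}\Big)^2 ,
\end{equation}
and one parameter-free measurement achieves this for all $k$ and $B$. Scale-free estimation is thus almost free for observables with a flat spectrum of full rank. For fidelities it costs a factor $k^2$ in every dimension, and no single-copy protocol avoids this by using entanglement or feedback.

Several questions remain. We have not optimized the logarithms, and we do not know whether the right side of Theorem~\ref{thm:monogamy} can be replaced by a constant. The adaptive bound weakens when $\log(B/\epsilon)$ is a power of $\Delta$, since a protocol with that many copies can begin to learn the test states. Adaptivity may help in that regime. Finally, our lower bounds do not cover joint measurements on several copies.

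\appendix

\section{Second Moment of the Block Estimator}\label{app:block}

Consider one block of dimension $q$, and put $\hat\rho=(q+1)\ket\psi\bra\psi-I$. Label three copies of the block by $0,1,2$. Let $F_{ij}$ be the swaps and $Z$ a cyclic permutation. The first three Haar moments give
\begin{equation}
\Xi=q\int\ket\psi\bra\psi\otimes\hat\rho\otimes\hat\rho\;d\psi
=\Theta+\frac{q+1}{q+2}(Z+Z^{-1})-\frac{F_{01}+F_{02}}{q+2},
\qquad \Theta=\frac{(q+1)F_{12}-I}{q+2}.
\end{equation}
For a partition of $A$ we have $\E\,\hat o_A^2=\Tr[(\rho\otimes O\otimes O)\bigotimes_v\Xi_v]$, with $\rho$ reduced to $A$. For a single block this equals
\[
\frac{q+1}{q+2}\big(\Tr O^2+2\Tr\rho O^2\big)-\frac{(\Tr O)^2+2\Tr O\,\Tr\rho O}{q+2}\le\Tr O^2+3\|O\|_\infty^2 .
\]

For several blocks, choose on each an orthonormal Hermitian operator basis $H_\alpha$ containing $I/\sqrt q$. Then $\Theta=\sum_\alpha\vartheta_\alpha\,I\otimes H_\alpha\otimes H_\alpha$ with $0\le\vartheta_\alpha\le1$, and tensor products of $\Theta$ have the same form. In the expansion of $\bigotimes_v\Xi_v$, the term with $\Theta$ on every block thus contributes at most $\Tr O^2$.

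Consider any other term. Let $T,U,U'$ be the sets of blocks carrying $\Theta,Z,Z^{-1}$. The factor $F_{01}/q$ on a block acts as complete depolarization of the second $O$ on that block, followed by $Z$. The factor $F_{02}/q$ does the same to the first $O$. Let $X,Y$ be the two depolarized operators. They are Hermitian, with norm at most $\|O\|_\infty$. Expand them on $T$ as $X=\sum_\alpha X_\alpha\otimes H_\alpha$ and $Y=\sum_\alpha Y_\alpha\otimes H_\alpha$. The modulus of the term is at most
\begin{equation}
\sum_\alpha\big|\Tr[\rho'\,(X_\alpha\star Y_\alpha)]\big|,\qquad \rho'=\Tr_T\rho,
\label{eq:term}
\end{equation}
where $\star$ is the operator product with the order reversed on $U'$.

In terms of matrix indices on $U'$, this product is $X\star Y=\sum_{ijl}X_{jl}Y_{ij}\otimes\ket i\bra l$. Write a purification of $\rho'$ as $\sum_i\ket{y_i}\otimes\ket i$. For any Hermitian $X,Y$, Cauchy--Schwarz gives
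\[
|\Tr\rho'(X\star Y)|^2=\Big|\sum_{ijl}\bra{y_i}X_{jl}Y_{ij}\ket{y_l}\Big|^2
\le\Tr[(\rho''\otimes I_{U'})X^2]\;\Tr[(\rho''\otimes I_{U'})Y^2],
\]
where $\rho''=\Tr_{U'}\rho'$. Also $\sum_\alpha X_\alpha^2=\Tr_TX^2\le q_T\|O\|_\infty^2$, and likewise for $Y$. A second use of Cauchy--Schwarz bounds Eq.~\eqref{eq:term} by $q_Tq_{U'}\|O\|_\infty^2$.

Exchanging copies $1$ and $2$ bounds the same term by $q_Tq_U\|O\|_\infty^2$. It is therefore at most $q_T\sqrt{q_Uq_{U'}}\,\|O\|_\infty^2$. Summing over terms,
\[
\E\,\hat o_A^2\le\Tr O^2+\|O\|_\infty^2\Big[\prod_v\big(q_v+2\sqrt{q_v}+2\big)-\prod_vq_v\Big].
\]
There are at most $|A|$ blocks and each has $q_v\ge d^b$, so Eq.~\eqref{eq:blockvar} follows.

\section{Sums of Purities Along Rays}\label{app:gauss}

Let $\phi_v\in\mathbb C^{q_v}$, $v\in\Lambda$, be independent standard complex Gaussian vectors. Let $\cL_v$ be the space of square-integrable functions of $\phi_v$. The map $V_v:x\mapsto\sum_a\phi_{v,a}x_a$ is an isometry from $\mathbb C^{q_v}$ into $\cL_v$. The operator $P_v=V_vV_v^\dagger$ projects onto the functions linear in $\phi_v$.

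We study vectors $g\in\cC\otimes\bigotimes_v\cL_v\otimes\cE$. In this appendix $\cC$ and $\cE$ may be any separable Hilbert spaces. We regard $g(\phi)$ as a matrix with rows indexed by $\cC$ and columns indexed by $\cE$. We write $\|g\|$ for the Hilbert space norm, and
\[
\|g\|_{L^p(S_t)}=\big(\E\|g(\phi)\|_t^p\big)^{1/p}.
\]
For $A\subseteq\Lambda$, let $[g]_A$ be the $\ell_4$ norm of the Schmidt coefficients of $g$ across the cut between $\cC\otimes\cL_A$ and $\cL_{\Lambda\setminus A}\otimes\cE$. Thus $[g]_A^4$ is the unnormalized purity. Throughout,
\begin{equation}
\ell=\lceil(r+2)\log_2q\rceil,\qquad s=1+1/\ell .
\end{equation}

\begin{proposition}\label{prop:rays}
Suppose $\Lambda$ is the disjoint union of $r$ rays, each of at most $q$ blocks of dimension at most $q$. For a vector $\bi$ of positions on the rays, let $A(\bi)$ be the union of the initial segments of lengths $i_t$. Let $P_\bi$ be the product of the $P_v$ over all positions $j\ge i_t$ of every ray $R_t$. Then, for every $g$,
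\begin{equation}
\Big(\sum_\bi[P_\bi g]_{A(\bi)}^4\Big)^{1/4}\le C\ell^{3r/4}\,\|g\|_{L^{2s}(S_2)} .
\end{equation}
\end{proposition}

The function $g$ need not be linear in any variable. This will let us apply the proposition after restricting an amplitude to an arbitrary event.

\subsection{One block}

\begin{lemma}\label{lem:block}
Let $M(\phi)$ be a square-integrable matrix function of one Gaussian vector of dimension at most $q$. Let $L=\sum_a\phi_aL_a$ be its linear part, and put
\[
\sigma=\sum_aL_aL_a^\dagger,\qquad\tau=\sum_aL_a^\dagger L_a,\qquad\nu=\E\,(M-L)(M-L)^\dagger .
\]
Then $\E MM^\dagger=\sigma+\nu$, and
\begin{equation}
\|\tau\|_2\le C\ell\Big(\E\|MM^\dagger-\sigma\|_2+\sqrt{\Tr\sigma\nu}\Big)+q2^{-\ell/2}\Tr\sigma .
\label{eq:oneblock}
\end{equation}
\end{lemma}

\begin{proof}
The entries of $M-L$ are orthogonal to all linear functions. This gives $\E MM^\dagger=\sigma+\nu$ and $\E M^\dagger M\ge\tau$.

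\emph{Step 1.} We first show that if $\sigma\le\lambda I$ for some $\lambda>0$, then
\begin{equation}
\|\tau\|_2\le38\eta,\qquad\eta=\E\|MM^\dagger-\sigma\|_2+\sqrt\lambda\,\E\|M-L\|_2 .
\label{eq:band}
\end{equation}
Let $w(\phi)$ be $M(\phi)$ with its singular values capped at $\sqrt\lambda$, and let $x=\|(MM^\dagger-\lambda)_+\|_2$. This is the distance from $MM^\dagger$ to the set of Hermitian matrices bounded above by $\lambda I$, so $x\le\|MM^\dagger-\sigma\|_2$. Comparing singular values gives $\|MM^\dagger-ww^\dagger\|_2=x$ and $\sqrt\lambda\,\|M-w\|_2\le x$. Hence
\begin{equation}
\|w\|_\infty\le\sqrt\lambda,\qquad\E\|ww^\dagger-\sigma\|_2\le2\eta,\qquad\sqrt\lambda\,\E\|w-L\|_2\le\eta .
\label{eq:w}
\end{equation}

Let $\Pi$ be the spectral projector of $\tau$ on $[0,2\lambda]$. The function $X\mapsto\|(X-\lambda)_+\|_2$ is convex and increasing, and $\tau\le\E M^\dagger M$. Therefore
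\begin{equation}
\|(I-\Pi)\tau\|_2\le2\|(\tau-\lambda)_+\|_2\le2\,\E x\le2\eta .
\label{eq:large}
\end{equation}

For the remaining eigenvalues we use polarization. Let $\phi'$ be an independent copy of $\phi$, and let primes denote evaluation at $\phi'$. For $\zeta\in\{1,i,-1,-i\}$, the vector $\phi_\zeta=(\phi+\zeta\phi')/\sqrt2$ is standard Gaussian, and $L(\phi_\zeta)=(L+\zeta L')/\sqrt2$. Put $y_\zeta=(w+\zeta w')/\sqrt2$. By Eq.~\eqref{eq:w},
\[
\|y_\zeta\|_\infty\le\sqrt{2\lambda},\qquad\sqrt\lambda\,\E\|y_\zeta-w(\phi_\zeta)\|_2\le(1+\sqrt2)\eta .
\]
It follows that $\E\|y_\zeta y_\zeta^\dagger-\sigma\|_2\le(1+\sqrt2)^2\eta+2\eta\le8\eta$. The identity $\sum_\zeta\zeta\,(y_\zeta y_\zeta^\dagger-\sigma)=2ww'^\dagger$ now gives $\E\|ww'^\dagger\|_2\le16\eta$, and so $\E\|Lw'^\dagger\|_2\le17\eta$.

A Hilbert-space-valued linear function $X$ of $\phi$ satisfies $\E\|X\|^4\le2(\E\|X\|^2)^2$ by Wick's formula. H\"older's inequality then gives $(\E\|X\|^2)^{1/2}\le\sqrt2\,\E\|X\|$. Applying this to $Lw'^\dagger$ at fixed $\phi'$ yields $\E\|w'\tau^{1/2}\|_2\le17\sqrt2\,\eta$. Since $\|\tau^{1/2}\Pi\|_\infty\le\sqrt{2\lambda}$, we get $\E\|L'\tau^{1/2}\Pi\|_2\le18\sqrt2\,\eta$. A second application gives
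\[
\|\Pi\tau\|_2=\big(\E\|L'\tau^{1/2}\Pi\|_2^2\big)^{1/2}\le36\eta .
\]
Together with Eq.~\eqref{eq:large}, this proves Eq.~\eqref{eq:band}.

\emph{Step 2.} We may assume $\sigma\ne0$. Put $\lambda_j=2^{-j}\Tr\sigma$. For $0\le j<\ell$, let $\Pi_j$ be the spectral projector of $\sigma$ on $(\lambda_{j+1},\lambda_j]$. Let $\Pi_\ell$ be the projector on $[0,\lambda_\ell]$. Then $\tau=\sum_{j=0}^{\ell}\tau^{(j)}$, where $\tau^{(j)}=\sum_aL_a^\dagger\Pi_jL_a$.

For $j<\ell$, apply Eq.~\eqref{eq:band} to $\Pi_jM$ with $\lambda=\lambda_j$. Compression by $\Pi_j$ does not increase $\|MM^\dagger-\sigma\|_2$. Moreover
\[
\lambda_j\,\E\|\Pi_j(M-L)\|_2^2=\lambda_j\Tr\Pi_j\nu\le2\Tr\sigma\nu .
\]
These $\ell$ terms give the first part of Eq.~\eqref{eq:oneblock}. For the last term,
\[
\|\tau^{(\ell)}\|_2\le\sum_a\|\Pi_\ell L_aL_a^\dagger\Pi_\ell\|_2\le q\|\Pi_\ell\sigma\|_2\le q\sqrt{\lambda_\ell\Tr\sigma}=q2^{-\ell/2}\Tr\sigma .\qedhere
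\]
\end{proof}

\subsection{One ray}

We use the uniform convexity of $L^s$ for $1<s\le2$ \cite{BCL}:
\[
\tfrac12\|X+Y\|_{L^s}^2+\tfrac12\|X-Y\|_{L^s}^2\ge\|X\|_{L^s}^2+(s-1)\|Y\|_{L^s}^2 .
\]
It also holds for functions with values in a real Hilbert space, since such a space embeds isometrically in $L^s$ as a space of Gaussian variables. Thus $t\mapsto\|X+tY\|_{L^s}^2-(s-1)t^2\|Y\|_{L^s}^2$ is convex. Comparing it with its tangent at $t=0$ gives
\begin{equation}
\|X+Y\|_{L^s}^2-\|X\|_{L^s}^2\ge2\|X\|_{L^s}^{2-s}\,\E\big[|X|^{s-2}\langle X,Y\rangle\big]+(s-1)\|Y\|_{L^s}^2 ,
\label{eq:convex}
\end{equation}
where the integrand is zero when $X=0$. We telescope this inequality, as is done for martingales in Ref.~\cite{RX}. In our case the first-order term does not vanish, and it controls the nonlinear part of $g$.

Let $\Lambda=\{1,\dots,K\}$ be a single ray with $K\le q$, and let $g\in L^{2s}(S_2)$. Put $M_j=V_{j+1}^\dagger\cdots V_K^\dagger g$. This is a matrix function of $\phi_1,\dots,\phi_j$, whose columns are indexed by $\cE$ and the blocks after $j$. Let $\sigma_j=M_jM_j^\dagger$.

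Fix $\phi_1,\dots,\phi_{j-1}$ and apply Lemma~\ref{lem:block} to $M_j$ as a function of $\phi_j$. The coefficients $L_a$, placed side by side, form the matrix $M_{j-1}$. So the matrix $\sigma$ of the lemma is $\sigma_{j-1}$. Call the other two matrices $\tau_j$ and $\nu_j$. Then $\E_{\phi_j}\sigma_j=\sigma_{j-1}+\nu_j$ with $\nu_j\ge0$. In particular every $\sigma_j$ lies in $L^s(S_2)$, because $\sigma_K=gg^\dagger$ does.

Take $X=\sigma_{j-1}$ and $Y=\sigma_j-\sigma_{j-1}$ in Eq.~\eqref{eq:convex}, with the Hilbert--Schmidt inner product. After averaging over $\phi_j$, the inner product becomes $\Tr\sigma_{j-1}\nu_j\ge0$. By Cauchy--Schwarz and $2-s\le s$,
\[
\Big(\E\sqrt{\Tr\sigma_{j-1}\nu_j}\Big)^2\le\|X\|_{L^s}^{2-s}\,\E\big[|X|^{s-2}\Tr\sigma_{j-1}\nu_j\big].
\]
Since $s-1=1/\ell$, we obtain
\begin{equation}
\big(\E\|\sigma_j-\sigma_{j-1}\|_2\big)^2+\Big(\E\sqrt{\Tr\sigma_{j-1}\nu_j}\Big)^2
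\le\ell\Big(\|\sigma_j\|_{L^s(S_2)}^2-\|\sigma_{j-1}\|_{L^s(S_2)}^2\Big).
\end{equation}
The right sides sum to at most $\ell\|\sigma_K\|_{L^s(S_2)}^2=\ell\|g\|_{L^{2s}(S_4)}^4$.

Write $P_{\ge j}=P_j\cdots P_K$, and write $[\,\cdot\,]_j$ for the cut after block $j$. Up to an isometry and a transpose, the reduced operator of $P_{\ge j}g$ on the outer side of this cut is $\E\tau_j$. Hence $[P_{\ge j}g]_j^2\le\E\|\tau_j\|_2$. Also $\E\Tr\sigma_{j-1}\le\|g\|^2$. Taking the expectation of Eq.~\eqref{eq:oneblock}, then the $\ell_2$ norm over $j$, and then a square root gives
\begin{equation}
\Big(\sum_j[P_{\ge j}g]_j^4\Big)^{1/4}\le\Gamma\|g\|_{L^{2s}(S_4)}+\delta_1\|g\|_{L^{2s}(S_2)},
\label{eq:oneray}
\end{equation}
with $\Gamma=C\ell^{3/4}\ge1$ and $\delta_1=q^{3/4}2^{-\ell/4}$.

\subsection{Several rays}

We show by induction on the number $h\le r$ of rays, keeping $\ell$ fixed, that
\begin{equation}
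\Big(\sum_\bi[P_\bi g]_{A(\bi)}^4\Big)^{1/4}\le\Gamma^h\|g\|_{L^{2s}(S_4)}+\delta_h\|g\|_{L^{2s}(S_2)},\qquad
\delta_h=\Gamma^{h-1}\delta_1+q^{1/4}\delta_{h-1},
\label{eq:induct}
\end{equation}
with $\delta_0=0$. The case $h=1$ is Eq.~\eqref{eq:oneray}.

For the inductive step, let $\phi'$ denote the variables of the first $h-1$ rays. Fix a position $j$ on the last ray. Absorb the spaces $\cL_v$ of that ray into $\cC$ up to position $j$, and into $\cE$ after it. Applied to $P_{\ge j}g$, the induction hypothesis bounds the $\ell_4$ norm over the other $h-1$ positions by
\[
\Gamma^{h-1}\big\|\,[P_{\ge j}g(\phi')]_j\,\big\|_{L^{2s}(\phi')}+\delta_{h-1}\|g\|_{L^{2s}(S_2)} .
\]
Now take the $\ell_4$ norm over $j$. Since $2s\le4$, Minkowski's inequality lets us move it inside the $L^{2s}(\phi')$ norm. Applying Eq.~\eqref{eq:oneray} for each $\phi'$ proves Eq.~\eqref{eq:induct}.

Finally, $\delta_r\le r\Gamma^{r-1}q^{(r+2)/4}2^{-\ell/4}\le r\Gamma^{r-1}$, and $\|\cdot\|_4\le\|\cdot\|_2$. This proves Proposition~\ref{prop:rays}.

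\section{Derivation of the Monogamy Inequality}\label{app:monogamy}

We keep the notation of Appendix~\ref{app:gauss}, but $\Lambda$ may again contain blocks outside the rays.

\subsection{Reduction to truncated purities}

Let $\psi$ be a unit vector on the core, the blocks and $\cE$. For $S\subseteq\Lambda$ write $V_S=\bigotimes_{v\in S}V_v$ and $p_S=\|(V_S\psi)(\phi_S)\|^2$. Put $\Psi=V_\Lambda\psi$ and $p=p_\Lambda$. Then $p$ is a probability density with respect to the Gaussian measure, and the $p_S$ are its marginals. They are nonzero polynomials, hence positive almost everywhere. We write $\PP$ for the probability measure with density $p$. The symbol $\E$ continues to denote the Gaussian average.

For $A\in\cF$, let $A^-$ be $A$ without its $r$ tips. Define
\begin{equation}
f_A=\mathbf 1[\,p_{A^-}\le q^{2r}\,],\qquad
\omega_A=\E\big[f_A\Tr_\cC\ket{(V_A\psi)(\phi_A)}\bra{(V_A\psi)(\phi_A)}\big],\qquad
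\pi_A=\Tr\omega_A^2 .
\end{equation}
If $\psi_{\rm out}$ is the reduced state of $\psi$ outside the region, then $0\le\omega_A\le\psi_{\rm out}\le I$. Also $\pi_A=[f_A\Psi]_A^4$. We will prove
\begin{equation}
\Sigma:=\sum_{A\in\cF}\pi_A\le C\ell^{7r}.
\label{eq:goal}
\end{equation}

First we check that this implies Theorem~\ref{thm:monogamy}. Scaling up $\psi^0$ or $\psi^1$ increases $\Phi$, so we may take both to be unit vectors. Use unprimed symbols for $\psi^0$, and primed symbols, with independent Gaussians, for $\psi^1$. Realize $u_v$ as $\bar\phi_v/|\phi_v|$. Then
\[
(V_A\psi^0)(\phi_A)=\sqrt\varrho\,a,\qquad\varrho=\prod_{v\in A}\frac{|\phi_v|^2}{q_v}.
\]
The variable $\varrho$ is independent of $u$, with $\E\varrho=1$ and $\E\varrho^2\le(1+1/q_0)^n\le e$. Markov's inequality gives $\E(1-f_A)\le q^{-2r}$. Using $\Phi\le\Tr(a_{\rm out}a'_{\rm out})$ when $f_Af_A'=1$, and $\Phi\le\min(\|a\|^2,\|a'\|^2)$ otherwise, we find
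\[
J_A=\E[\varrho\varrho'\Phi]\le\Tr\omega_A\omega_A'+\E[(1-f_A)\varrho]+\E[(1-f_A')\varrho']
\le\frac{\pi_A+\pi_A'}2+2\sqrt e\,q^{-r}.
\]
Since $|\cF|\le q^r$, the theorem follows from Eq.~\eqref{eq:goal}.

\subsection{The event on which a region contributes}

Put $Y_A=f_AV_\Lambda\omega_A\psi$. Across the cut $A$, its Schmidt coefficients are the cubes of those of $f_A\Psi$. Their $\ell_{4/3}$ norm is therefore $\pi_A^{3/4}$, and
\begin{equation}
\|Y_A\|\le1,\qquad\langle\Psi,Y_A\rangle=\pi_A,\qquad|\langle g,Y_A\rangle|\le[g]_A\,\pi_A^{3/4}\quad\text{for all }g,
\label{eq:dual}
\end{equation}
the last by H\"older's inequality for Schatten norms. Since $f_A$ depends only on $\phi_{A^-}$, we have $P_vY_A=Y_A$ for every $v\notin A^-$.

Let $T$ be the map that contracts the blocks outside $A$ with $\phi_{\Lambda\setminus A}$. Then $\|T\omega_A\|_2^2\le\Tr T\psi_{\rm out}T^\dagger=p_{\Lambda\setminus A}$. This gives the pointwise bound
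\begin{equation}
\|Y_A(\phi)\|_2^2\le f_A\,p_A\,p_{\Lambda\setminus A}\le q^{2r}\,p_{\Lambda\setminus A}\prod_{v\in A\setminus A^-}|\phi_v|^2 .
\label{eq:pointwise}
\end{equation}
Define the event
\[
E_A=\{\,p\le q^{11r}p_{\Lambda\setminus A}\,\},
\]
on which the conditional density of $\phi_A$, given all other variables, is polynomially bounded. Consider the probability measure with density $p_{\Lambda\setminus A}$. Under it, the complement $E_A^c$ has probability at most $q^{-11r}$. The product over tips in Eq.~\eqref{eq:pointwise} has second moment at most $[q(q+1)]^r\le q^{3r}$. Cauchy--Schwarz yields
\begin{equation}
\|Y_A\mathbf 1_{E_A^c}\|^2\le q^{2r}q^{3r/2}q^{-11r/2}=q^{-2r}.
\label{eq:off}
\end{equation}

\subsection{Dyadic decomposition}

We organize the regions by a binary decomposition of the kind used in the Rademacher--Menshov inequality. For each $\phi$ and each ray $t$, let $m_t(\phi)$ be the largest $i_t(A)$ among the $A\in\cF$ with $\phi\in E_A$. Put $m_t=0$ if there is none. A \emph{dyadic interval} is a set of positions on a ray of the form $\{j2^h+1,\dots,(j+1)2^h\}$. The binary expansion of $m_t$ splits $\{1,\dots,m_t\}$ into dyadic intervals of distinct lengths.

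A \emph{dyadic box} is a product $Q=I_1\times\dots\times I_r$ of dyadic intervals, one on each ray. Its \emph{shape} is the list of their lengths. There are at most $(2q)^r\le q^{2r}$ boxes and at most $\ell^r$ shapes. Let $E_Q$ be the event that $I_t$ occurs in the splitting of $\{1,\dots,m_t\}$ for every $t$. Two facts follow from the definition:
\begin{enumerate}
\item[(i)] The events $E_Q$ for boxes of a given shape are disjoint.
\item[(ii)] For each $A$, the events $E_Q$ with $\bi(A)\in Q$ are disjoint and cover $E_A$.
\end{enumerate}

Fix $Q$. Let $S_t$ be the set of blocks of $R_t$ at the positions in $I_t$. Put $U_t=\Lambda\setminus(S_1\cup\dots\cup S_t)$, with $U_0=\Lambda$, and $U=U_r$. Then
\[
\frac p{p_U}=\prod_{t=1}^r\kappa_{Q,t},\qquad\kappa_{Q,t}=\frac{p_{U_{t-1}}}{p_{U_t}} .
\]
The average of $\kappa_{Q,t}$ over $\phi_{S_t}$ is one, whatever the other variables are. If $S_t\subseteq A$, then $p_{\Lambda\setminus A}$ does not depend on $\phi_{S_t}$. In that case Markov's inequality gives
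\[
\PP\big(E_A\cap\{\kappa_{Q,t}>q^{16r}\}\big)\le q^{11r}\,\E\big[p_{\Lambda\setminus A}\mathbf 1(\kappa_{Q,t}>q^{16r})\big]\le q^{-5r}.
\]
Let $\mathcal N$ be the union of these events over all $Q$, $t$ and $A\supseteq S_t$. There are at most $rq^{3r}$ of them, so
\begin{equation}
\PP(\mathcal N)\le rq^{-2r}.
\label{eq:null}
\end{equation}
On $E_Q$, each $S_t$ is contained in some $A$ with $\phi\in E_A$, namely one that attains $m_t$. Hence
\begin{equation}
p\le q^{16r^2}p_U\qquad\text{on }E_Q\setminus\mathcal N .
\label{eq:union}
\end{equation}
The region attaining $m_t$ may differ from ray to ray. This is the step that handles crossing regions.

\subsection{Summation}

Put $g_Q=\Psi\mathbf 1_{E_Q\setminus\mathcal N}$. By (ii), the difference $\Psi-\sum_{Q\ni\bi(A)}g_Q$ is the restriction of $\Psi$ to a subset of $E_A^c\cup\mathcal N$. Equations~\eqref{eq:dual}, \eqref{eq:off} and~\eqref{eq:null} bound its inner product with $Y_A$ by $(1+\sqrt r)q^{-r}$. Summing over $A$,
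\begin{equation}
\Sigma\le\sum_Q\ \sum_{A:\,\bi(A)\in Q}|\langle g_Q,Y_A\rangle|+1+\sqrt r .
\label{eq:split}
\end{equation}

Fix $Q$ and regard $S_1,\dots,S_r$ as rays. The regions with $\bi(A)\in Q$ meet them in nonempty initial segments, and distinct regions have distinct vectors of lengths. Let $P^A$ be the corresponding projector of Proposition~\ref{prop:rays}. It acts only on tips and on blocks outside $A$, so it fixes $Y_A$. Write $\Sigma_Q=\sum_{A:\,\bi(A)\in Q}\pi_A$. By Eq.~\eqref{eq:dual} and H\"older's inequality, the inner sum in Eq.~\eqref{eq:split} is at most
\begin{equation}
\Big(\sum_{A:\,\bi(A)\in Q}[P^Ag_Q]_A^4\Big)^{1/4}\,\Sigma_Q^{3/4}.
\label{eq:holder}
\end{equation}

Next we condition on $\phi_U$. For every $g$,
\[
[g]_A^2\le\E_{\phi_U}[g(\phi_U)]_{A\setminus U}^2 .
\]
Indeed, the reduced operator on one side of a cut is an average over any variable on the other side. The triangle inequality for $\|\cdot\|_2$, applied one variable at a time, proves the claim. Take the $\ell_2$ norm over $A$, move it inside the expectation, and apply Proposition~\ref{prop:rays} for each $\phi_U$. This gives
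\begin{equation}
\Big(\sum_{A:\,\bi(A)\in Q}[P^Ag_Q]_A^4\Big)^{1/2}\le C\ell^{3r/2}\;\E_{\phi_U}\Big(\E_{\phi_{\Lambda\setminus U}}\big[p^s\mathbf 1_{E_Q\setminus\mathcal N}\big]\Big)^{1/s}.
\label{eq:cond}
\end{equation}
We have $q^{16r^2(s-1)}\le2^{16r}$. By Eq.~\eqref{eq:union} and Jensen's inequality, the outer expectation in Eq.~\eqref{eq:cond} is at most
\[
2^{16r}\,\E_{\phi_U}\big[p_U\,\PP(E_Q|\phi_U)^{1/s}\big]\le2^{16r}\,\PP(E_Q)^{1/s}\le2^{16r}\,\PP(E_Q)^{1/2}.
\]
Thus Eq.~\eqref{eq:holder} is at most $C\ell^{3r/4}\,\PP(E_Q)^{1/4}\Sigma_Q^{3/4}$.

Over the boxes of one shape, $\sum_Q\PP(E_Q)\le1$ by (i), and $\sum_Q\Sigma_Q\le\Sigma$. By H\"older's inequality these boxes contribute at most $C\ell^{3r/4}\Sigma^{3/4}$. Summing over at most $\ell^r$ shapes gives
\[
\Sigma\le C\ell^{7r/4}\Sigma^{3/4}+1+\sqrt r .
\]
Since $\Sigma$ is finite, Eq.~\eqref{eq:goal} follows. This proves Theorem~\ref{thm:monogamy}.

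\section{Adaptive Protocols}\label{app:adaptive}

We prove Eq.~\eqref{eq:step} for adaptive protocols when $q_0\ge N^3k^2|\cF|^2$. The blocks are then too large for $N$ measurements to reveal anything useful about the test states.

Fix $A$ and write $z=(u_v,u_v')_{v\in A}$. This is a uniform point in a product of spheres, which we equip with the Euclidean metric. The average state
\[
\bar\rho=\E_z\,\rho_0(z)=\frac1{2\cD}\Big[I+\frac d2\big(\ket0\bra0+\ket1\bra1\big)\Big]
\]
does not depend on $A$, and $\rho_0(z)\le d^k\bar\rho$. Let $Y$ be any initial part of the record obtained on $\rho_0(z)$, including the seed. Its likelihood ratio against the record obtained on $\bar\rho$ is at most $d^{kN}$. Hence the mutual information satisfies $I(Y;z)\le Nk\log d$.

We use two standard facts. First, on a product of unit spheres in complex dimensions at least $q_0$, an $L$-Lipschitz function is subgaussian with variance proxy $CL^2/q_0$ \cite{Ledoux}. Second, suppose $F(y,z)$ is subgaussian in $z$ with variance proxy $v$ for every $y$. Then
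\[
|\E F(Y,z)-\E F(Y,\tilde z)|\le\sqrt{2v\,I(Y;z)},
\]
where $\tilde z$ is an independent copy of $z$ \cite{XR}. It follows that, for functions that are $C\sqrt k$-Lipschitz in $z$, replacing $z$ by $\tilde z$ changes the expectation by at most
\begin{equation}
\xi=Ck\sqrt{N/q_0}.
\label{eq:xi}
\end{equation}

We need this for two functions. The map $z\mapsto(u,u')$ is $\sqrt n$-Lipschitz, and $n\le k$. So $\Tr H\rho_0(z)$ is $C\sqrt k$-Lipschitz for every $0\le H\le I$. For the second function, view $a,a'$ as matrices with rows indexed by the core. Then
\[
\sqrt\Phi=\frac{\|aa'^\dagger\|_2}{\sqrt{1+\|a\|_2^2+\|a'\|_2^2}}
\]
is $2$-Lipschitz in $(a,a')$. The vector $a$ is antilinear in $u$, and completeness of the POVM gives $\int\|a\|_2^2\,d\mu=\|u\|^2/d$ for every vector $u$. The same holds for $a'$ and $u'$. Thus $\sqrt{G_A}$ is $2$-Lipschitz in $(u,u')$, and $0\le G_A\le1$. So $G_A(\mu;z)$ is $C\sqrt k$-Lipschitz in $z$ for every $\mu$.

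Given the earlier record $Y$, the next outcome is distributed as if the state were $\E[\rho_0(z)|Y]$. Let $H(Y)$ project onto the positive part of $\E[\rho_0(z)|Y]-\bar\rho$. Applying Eq.~\eqref{eq:xi} to $\Tr H(Y)\rho_0(z)$ shows that the expected trace distance between these two states is at most $\xi$. Summing over the $N$ steps, the record averaged over $z$ is within total variation distance $N\xi$ of the record obtained on $\bar\rho$.

Let $\bar\E$ denote the average over a run on $\bar\rho$. Applying Eq.~\eqref{eq:xi} to $G_A$, and then changing the distribution of the record, gives
\[
\E\,G_A(\mu_t;z)\le\bar\E\int J_A(\psi^0,\psi^1)\,d\mu_t(\psi)+(N+1)\xi .
\]
The run on $\bar\rho$ does not depend on $A$, and the assumption on $q_0$ gives $(N+1)\xi\le C/|\cF|$. Summing over $A\in\cF$ and using Theorem~\ref{thm:monogamy} proves Eq.~\eqref{eq:step}.

\end{document}
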